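# Average Sensitivity of Deterministic $k$-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering algorithm has low average sensitivity if deleting a random input point moves few of the other points between clusters. The known $k$-median approximation algorithms with this property are randomized. We ask whether randomness is necessary, and show that removing it asymptotically doubles the number of clusters.

Let $\nu(k)$ be the number of ones in the binary expansion of $k$. In $\mathbb R^{2k-2}$, every deterministic algorithm that uses fewer than $2k-\nu(k)$ clusters and approximates the optimal $k$-median cost within any fixed factor has average sensitivity $\Omega(n)$. In the plane the same holds below $\lfloor 3k/2\rfloor$ clusters, so every deterministic hierarchical $k$-median approximation is unstable at every level $k\ge2$.

Conversely, we give a deterministic algorithm in $\mathbb R^d$ with $2k-1$ clusters whose approximation ratio and average sensitivity are polynomial in $k$ and $d$ and independent of $n$. When $k$ is a power of two and $d\ge 2k-2$, the threshold is therefore exactly $2k-1$.

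## 1 Introduction

Clusterings are often computed from incomplete data, and a clustering is hard to trust if a single missing record can rearrange it. *Average sensitivity* (Varma & Yoshida, 2021; Peng & Yoshida, 2020) measures this risk by the expected change in the output when a uniformly random input point is deleted.

Li, He, Bai and Peng (2025) studied this measure for hierarchical Euclidean $k$-median clustering. They proposed a randomized algorithm based on the exponential mechanism. They also showed that two deterministic procedures, single linkage and a greedy algorithm on a fixed quadtree, have average sensitivity $\Omega(n)$.

It is natural to ask whether these two procedures are unstable because they are deterministic. The answer is not obvious. A deterministic algorithm need not assign points to their nearest centers, so it can pass between two good solutions a few points at a time. It can also read a seed from a few input points, which a random deletion will rarely touch. We therefore ask:

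> Can a deterministic $k$-median approximation algorithm have average sensitivity $o(n)$? If not, how many extra clusters does it need?

### 1.1 Our Results

Let $K^*(k,d)$ be the least number of clusters with which a deterministic algorithm in $\mathbb R^d$ can have both average sensitivity $o(n)$ and cost at most $\alpha$ times the optimal $k$-median cost, for some $\alpha=\alpha(k,d)$.

(1) We give a deterministic algorithm with $2k-1$ clusters, approximation ratio $O(d^3k^2)$ and average sensitivity $O(dk^4)$ (Section 3). A variant has ratio $O(k^2)$ and average sensitivity $O(5^dk^4)$.

(2) We prove that $K^*(k,d)\ge 2k-\nu(k)$ for $d\ge 2k-2$, and that $K^*(k,d)\ge\lfloor 3k/2\rfloor$ for $d\ge2$ (Section 4). These bounds place no limit on running time. Together with (1), they give
$$2k-\nu(k)\ \le\ K^*(k,d)\ \le\ 2k-1\qquad(d\ge 2k-2).$$

(3) It follows that no deterministic hierarchical $k$-median approximation is stable at any level $k\ge2$, even in the plane (Corollary 4.2). Stable nested clusterings do exist if level $k$ may contain $\mathrm{poly}(k)$ clusters (Corollary 3.2).

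The displayed bounds agree when $k$ is a power of two and differ by at most $\log_2k$ otherwise. We do not close this gap or the gap in the plane, and we do not claim that the polynomials in (1) are optimal.

The case $k=2$ gives the intuition. Place two equal, tight groups of points at $v$ and $-v$, and rotate $v$ through half a turn by inserting and deleting points. A stable algorithm must follow the groups, so its two clusters come back exchanged. Now shrink $v$ to $0$. The rotation no longer changes the input, so the clusters come back to themselves. Passing between these behaviors requires both clusters to empty out, which needs a third cluster. For $k=2^h$ we force this at all $k-1$ internal nodes of a binary tree at once, in the sense that $k-1$ extra clusters are needed on a single input.

**Comparison to the work of Li et al. (2025).** We use their distance between partitions and their definition of average sensitivity for deterministic algorithms. Their lower bounds concern two particular procedures, whereas ours covers all deterministic approximation algorithms, including those with extra clusters. Their algorithm is randomized, and its stated guarantees depend on $n$ and on the aspect ratio $\Lambda$. Ours is deterministic and its guarantees depend on neither, but it needs extra clusters.

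### 1.2 Other Related Work

**Average Sensitivity of Algorithms.** Yoshida and Ito (2022) showed that the randomized seeding of Arthur and Vassilvitskii (2007) is stable. In our terms it has exactly $k$ clusters, expected ratio $O(\log k)$ and average sensitivity $O(k)$. Our lower bound thus separates deterministic from randomized algorithms.

For worst-case sensitivity, Yoshida and Zhou (2021) used Ramsey's theorem to prove an $\Omega(\log^*n)$ bound for deterministic matching algorithms. We use it for the same purpose, to make an algorithm order-invariant. Fleming and Yoshida (2024) proved polynomial worst-case bounds for several other problems and asked about bounds on average sensitivity.

**Stability and Topology.** Kleinberg (2002) and Carlsson and Mémoli (2010) studied axioms for clustering and stability under changes of the metric. Kovalev (2026) constructed deterministic Lipschitz maps from $n$-point sets to sets of at most $k$ representatives, in the Hausdorff metric. Representatives can merge continuously, so that setting needs no extra clusters.

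Monodromy as an obstruction to algorithms goes back to Smale (1987). The number $2k-\nu(k)$ also arises for $k$-regular embeddings of the plane (Cohen & Handel, 1978), and $2k-1$ arises for clustering with comparison oracles (Raychaudhury et al., 2026). We use neither result.

**Algorithmic Tools.** We use the radii of Mettu and Plaxton (2003), diagonally shifted grids as in Chan (1998), and an averaging argument in the style of Langberg and Schulman (2010). Clustering by components of superlevel sets is also standard (Chazal et al., 2013).

## 2 Preliminaries

**Distances and $k$-Median Cost.** An input is a set $P\subset\mathbb R^d$ of $n$ points. We write $\mathrm{DIST}$ for the Euclidean distance between points or sets. A partition $\mathcal P$ of $P$ has cost
$$\mathrm{COST}(\mathcal P)=\sum_{C\in\mathcal P}\ \min_{c\in\mathbb R^d}\ \sum_{x\in C}\|x-c\|.$$
The least cost with at most $k$ parts is $\mathrm{OPT}=\mathrm{OPT}(P,k)$. A *$(k,K,\alpha)$-algorithm* deterministically returns a partition with at most $K$ parts and cost at most $\alpha\cdot\mathrm{OPT}$.

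**Average Sensitivity.** Pad two partitions with empty sets so that they have equally many parts, and put $|\mathcal P\triangle\mathcal P'|=\min_\pi\sum_j|P_j\triangle P'_{\pi(j)}|$, where $\pi$ ranges over bijections. This is a metric. If partitions of $P$ and $P'$ induce the same partition of a set $W\subseteq P\cap P'$, then
$$|\mathcal P\triangle\mathcal P'|\le|P\setminus W|+|P'\setminus W|.\tag{1}$$
The average sensitivity of an algorithm $\mathcal A$ on $P$ is
$$\beta(\mathcal A,P)=\frac1n\sum_{p\in P}|\mathcal A(P)\triangle\mathcal A(P-p)|.$$
It always lies between $1$ and $2n$.

**Sparse Covers.**

**Definition 2.1.** For $\Gamma\ge1$, a *$(\Gamma,\Delta)$-cover* is a cover of $\mathbb R^d$ by sets of diameter at most $\Gamma$ such that every open unit ball meets at most $\Delta$ of them. A *cell* $Q$ of *scale* $s_Q\in2^{\mathbb Z}$ is one of these sets dilated by $s_Q$.

We use two examples.

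- *Balls.* The closed unit balls around a maximal $1$-separated set form a $(2,5^d)$-cover.
- *Cubes.* For $i=0,\dots,d$, the points with $\lfloor x_j/2\rfloor\not\equiv i\pmod{d+1}$ for all $j$ form cubes of side $2d$ at mutual distance at least $2$. Every point avoids some residue $i$, so these cubes form a $(2d^{3/2},d+1)$-cover.

We also need a stable estimate of the optimum. Its proof is in Appendix B.

**Lemma 2.2.** There is a quantity $V(P)$, computable by one linear program, such that $\mathrm{OPT}\le V(P)\le14\,\mathrm{OPT}$ and $\sum_{p\in P}|V(P)-V(P-p)|=O(k)\,V(P)$.

## 3 A Deterministic Algorithm with Low Average Sensitivity

The algorithm gives each cell a weight that varies slowly with the input, and attaches each point to a cell of large weight. Cells are then grouped by connectivity above a threshold. When the grouping is about to change at one threshold, points move gradually, in order of rank, to the next threshold.

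Fix a $(\Gamma,\Delta)$-cover and an integer $m$ with $k\le m\le2k$. Let $\lambda$ be the least power of two that is at least $2(\Gamma+1)$, and put
$$R=28m\lambda,\qquad \gamma=\frac1{20m},\qquad t_\ell=\frac14-3\ell\gamma .$$
Note that $t_\ell>0$ for $\ell\le m$. The following two relations do not depend on the input.

- A cell $Q'$ *undercuts* $Q$ if $s_{Q'}<s_Q$ and $\mathrm{DIST}(Q,Q')\le Rs_Q$.
- Cells $Q$ and $Q'$ are adjacent in the graph $G$ if $\mathrm{DIST}(Q,Q')\le6\lambda\min(s_Q,s_{Q'})$.

**Algorithm 1: Deterministic Low-Sensitivity $k$-Median Clustering**

1. If $n\le k$, return singletons. Otherwise set $f=V(P)/(m-k+1)$.
2. Define the load, heaviness and weight of a cell by
$$F(Q)=\sum_{x\in P}\big(s_Q-\mathrm{DIST}(x,Q)\big)_+,\qquad h(Q)=\min\{1,(F(Q)/f-1)_+\},$$
$$w(Q)=\min\Big\{h(Q),\ 1-\max_{Q'\text{ undercuts }Q}h(Q')\Big\}.$$
Call $Q$ an *anchor* if $w(Q)>0$.
3. Let $U(A,B)$ be the maximum, over paths from $A$ to $B$ in $G$, of the least weight on the path, or $0$ if there is no path. Define the margins
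$$M_\ell(A)=\min_B\max\big\{|U(A,B)-t_\ell|,\ \tfrac14-w(B)\big\}\qquad(1\le\ell\le m).$$
4. For the $i$-th point $x$ in lexicographic order, set $\sigma(x)=i/(n+1)$.
   - Among cells $A$ with $w(A)>(1+\sigma(x))/4$, let $a(x)$ minimize $\mathrm{DIST}(x,A)+m\lambda^2s_A$. Break ties by a fixed order on cells.
   - Let $\ell(x)$ be the least $\ell$ with $M_\ell(a(x))>(1+\sigma(x))\gamma/2$.
5. Put $x$ and $y$ in the same cluster if and only if $\ell(x)=\ell(y)$ and $U(a(x),a(y))>t_{\ell(x)}$.

Lemmas 3.7 and 3.8 show that the choices in Step 4 exist. Step 5 defines an equivalence relation, because $U(A,A)=w(A)$ and $U(A,C)\ge\min\{U(A,B),U(B,C)\}$.

**Theorem 3.1.** Algorithm 1 returns at most $2m-1$ clusters, of cost
$$O\!\left(\frac{\Gamma^2k^2}{m-k+1}\right)\cdot\mathrm{OPT}(P,k),$$
and has average sensitivity $O(\Delta k^4)$ on every input. With the cube cover, it solves one linear program and otherwise uses polynomially many arithmetic operations.

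Taking $m=k$ gives result (1). Taking $m=2k$ with the ball cover gives ratio $O(k)$.

**Corollary 3.2.** A deterministic algorithm produces partitions $\mathcal P_1,\mathcal P_2,\dots$, each refining the previous one, such that the number of clusters, the ratio to $\mathrm{OPT}(P,k)$ and the average sensitivity of $\mathcal P_k$ are all $\mathrm{poly}(k,d)$. The number of clusters does not depend on $d$.

The running time and the corollary are proved in Appendix B.

### 3.1 Proof of Theorem 3.1: Sensitivity

For $x\in P$, define $r(x)$ by $\sum_{y\in P}(r(x)-\|x-y\|)_+=2f$. Let $Q_x$ be a cell containing $x$ with scale in $[r(x),2r(x))$. Then $F(Q_x)\ge2f$, so $h(Q_x)=1$.

**Lemma 3.3.** We have $\sum_xr(x)\le4mf$, and there are at most $16\Delta m$ anchors.

*Proof.* Let $x$ lie in an optimal cluster $C$ with center $c$. Then
$$|C|\,r(x)\le2f+\sum_{y\in C}\big(\|x-c\|+\|y-c\|\big).$$
Dividing by $|C|$ and summing over $x$ gives $\sum_xr(x)\le2kf+2\,\mathrm{OPT}\le4mf$.

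If $x$ contributes to the load of an anchor $Q$, then $s_Q<2r(x)$, since otherwise $Q_x$ undercuts $Q$. At each scale $x$ contributes to at most $\Delta$ cells, so its total contribution to anchors is at most $4\Delta r(x)$. Every anchor has load greater than $f$, and the bound follows. ∎

We may assume $n\ge k+2$, since $\beta\le2n$. Primes refer to the run on $P-p$. Let $\varepsilon_p=\|w-w'\|_\infty$.

**Lemma 3.4.** It holds that $\sum_p\varepsilon_p=O(k)$.

*Proof.* We have $\varepsilon_p\le\|h-h'\|_\infty$. First delete $p$ while keeping $f$ fixed, and let $z$ be the contribution of $p$ to $F(Q)$.

If $z\le r(p)$, then $h(Q)$ changes by at most $r(p)/f$. If $z>r(p)$, then every $y$ contributes at least $(r(p)-\|y-p\|)_+$, so $F'(Q)\ge2f-r(p)$. In this case both values of $h(Q)$ lie in $[1-r(p)/f,\,1]$.

Replacing $f$ by $f'$ then changes $h(Q)$ by at most $2|f-f'|/f$. Hence $\varepsilon_p\le(r(p)+2|f-f'|)/f$. Sum over $p$ using Lemmas 2.2 and 3.3. ∎

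**Lemma 3.5 (Sensitivity).** The average sensitivity of Algorithm 1 is $O(\Delta k^4)$.

*Proof.* We show that deleting $p$ changes the output by $O(\Delta m^2(nm\varepsilon_p+1))$. Averaging with Lemma 3.4 then gives the claim. The bound is trivial if $\varepsilon_p\ge\gamma/2$, so assume $\varepsilon_p<\gamma/2$.

The functions $U$ and $M_\ell$ change by at most $\varepsilon_p$, and $\sigma$ changes by at most $1/n$. A cell that is not an anchor for $P$ cannot be chosen in either run. So Step 4 is determined by $O(\Delta m^2)$ tests of the form $\sigma(x)<c$, one for the weight and $m$ for the margins of each anchor.

Each threshold $c$ moves by at most $2\varepsilon_p/\gamma$. Since the values $\sigma(x)$ are equally spaced, each test changes its outcome for $O(nm\varepsilon_p+1)$ points. Let $W$ be the set of points of $P-p$ for which no test changes. These points keep $a(x)$ and $\ell(x)$.

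Take $x,y\in W$ with the same level $\ell$. Since $M_\ell(a(x))>\gamma/2$ and $w(a(y))>1/4$,
$$|U(a(x),a(y))-t_\ell|>\gamma/2>\varepsilon_p .$$
Hence Step 5 treats $x,y$ alike in both runs, and (1) gives the bound. ∎

### 3.2 Proof of Theorem 3.1: Utility

**Lemma 3.6.** The anchors have the following properties.

(a) If $Q$ and $Q'$ are anchors with $\mathrm{DIST}(Q,Q')\le Rs_Q/2$, then $s_Q\le\lambda s_{Q'}$.

(b) The anchors can be partitioned into at most $m$ cliques of $G$.

(c) If a path of anchors joins $Q$ to $Q'$, then every point of $Q'$ is within distance $15m\lambda^2s_Q$ of $Q$.

*Proof.* (a) Let $Q^*$ be a cell of scale $\lambda s_{Q'}$ that meets $Q'$. A point contributing to $F(Q')$ is within $(\Gamma+1)s_{Q'}\le\lambda s_{Q'}/2$ of $Q^*$, so it contributes at least $2s_{Q'}$ to $F(Q^*)$. Thus $F(Q^*)\ge2F(Q')>2f$ and $h(Q^*)=1$. If $s_Q>\lambda s_{Q'}$, then $Q^*$ undercuts $Q$, which contradicts $w(Q)>0$.

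(b) Let $N(Q)$ be the open $2s_Q$-neighborhood of $Q$. Scan the anchors by increasing scale, and keep $Q$ if $N(Q)$ is disjoint from the neighborhoods already kept.

At most $k$ kept neighborhoods contain an optimal center. If $N(Q)$ contains none, then each point contributing to $F(Q)$ pays at least $s_Q$ in the optimum, so the points of $N(Q)$ pay more than $f$. As $\mathrm{OPT}\le(m-k+1)f$, there are at most $m-k$ such neighborhoods. So at most $m$ anchors are kept.

Assign each anchor $Q$ to a kept anchor $Q_0$ with $s_{Q_0}\le s_Q$ and $N(Q)\cap N(Q_0)\ne\emptyset$. By (a), $s_Q\le\lambda s_{Q_0}$. Two anchors assigned to $Q_0$ are within $(4\lambda+4+\Gamma)s_{Q_0}\le6\lambda s_{Q_0}$ of each other, so they are adjacent.

(c) By (b), a shortest path of anchors $Q=Q_0,Q_1,\dots$ has at most $2m$ vertices. Suppose $s_{Q_i}\le\lambda s_Q$ for all $i<j$. Then
$$\mathrm{DIST}(Q,Q_j)\le\sum_{i<j}(6\lambda+\Gamma)s_{Q_i}\le14m\lambda^2s_Q .$$
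If $s_{Q_j}>\lambda s_Q$, this distance is less than $Rs_{Q_j}/2$, contradicting (a). So both bounds hold along the whole path. Adding the diameter of $Q'$ proves the claim. ∎

**Lemma 3.7 (Approximation Ratio).** The cell $a(x)$ exists for every $x$, and the output has cost $O(m^2\lambda^2f)$.

*Proof.* Start at $Q_x$. While the current cell is undercut by a cell with $h>1/2$, move to that cell. The scale at least halves in each step, and cells with $h>0$ have scale greater than $f/n$, so the process stops.

The last cell has weight at least $1/2$, scale less than $2r(x)$, and distance at most $4(\Gamma+R)r(x)$ from $x$. It is a candidate in Step 4, so
$$\mathrm{DIST}(x,a(x))+m\lambda^2s_{a(x)}=O(m\lambda^2r(x)).$$

The anchors used by one cluster are joined by paths of anchors. Take any point of one of them as the center. By Lemma 3.6(c), each member $x$ is within $O(m\lambda^2r(x))$ of this center. Sum using Lemma 3.3. ∎

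Since $f\le14\,\mathrm{OPT}/(m-k+1)$, this is the cost bound in Theorem 3.1.

### 3.3 Proof of Theorem 3.1: Number of Clusters

**Lemma 3.8.** The level $\ell(x)$ exists for every $x$, and there are at most $2m-1$ clusters.

*Proof.* Fix the cliques of Lemma 3.6(b). Call a cell *strong* if its weight exceeds $1/4-\gamma$. For a strong cell $A$ and $1\le\ell\le m+1$, let $S_\ell(A)$ be the set of cliques that contain a strong cell $B$ with $U(A,B)>t_\ell+\gamma$.

Two strong cells of the same clique have $U>1/4-\gamma>t_1+\gamma$. So for each $\ell$, the sets $S_\ell(A)$ partition the cliques that contain strong cells, and these partitions coarsen as $\ell$ grows. Together they form a laminar family, which has at most $2m-1$ distinct sets.

Suppose $M_\ell(A)<\gamma$. Then some strong $B$ has $|U(A,B)-t_\ell|<\gamma$. Since $t_{\ell+1}+\gamma=t_\ell-2\gamma$, the clique of $B$ lies in $S_{\ell+1}(A)$ but not in $S_\ell(A)$. Thus $S_\ell(a(x))$ grows strictly at every level that $x$ skips in Step 4. This can happen at most $m-1$ times, so $\ell(x)$ exists.

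Choose one point $x$ from each cluster and charge the cluster to $S_{\ell(x)}(a(x))$. Suppose $x$ and $y$ charge the same set, with $\ell=\ell(x)\le\ell(y)$. That set contains the clique of $a(y)$, so $U(a(x),a(y))>t_\ell+\gamma$ and
$$S_\ell(a(y))=S_\ell(a(x))=S_{\ell(y)}(a(y)).$$
Strict growth forces $\ell(y)=\ell$, so $x$ and $y$ are in the same cluster. The charging is therefore injective. ∎

## 4 Lower Bounds on the Average Sensitivity of Deterministic Algorithms

**Theorem 4.1.** Let $d\ge2$, and let $k\ge2$ be a sum of $b$ powers of two, each at most $d/2+1$. There is $c=c(k,d)>0$ with the following property. If $K<2k-b$ and $\mathcal A$ is a $(k,K,\alpha)$-algorithm, with $\alpha\ge1$, on all inputs of at most $n$ points in $\mathbb R^d$, then one of these inputs has
$$\beta(\mathcal A,P)\ge\frac{c\,n}{\alpha^{2d+2}}.$$

For $d\ge2k-2$ we may take $b=\nu(k)$, and for $d=2$ we may take $b=\lceil k/2\rceil$. This gives result (2). Since $k<\lfloor3k/2\rfloor$ for $k\ge2$, we also obtain the following.

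**Corollary 4.2.** Fix $k\ge2$. If level $k$ of a deterministic hierarchical clustering algorithm in the plane is an $\alpha$-approximation for $k$-median, then that level has average sensitivity $\Omega(n/\alpha^6)$ on some input of at most $n$ points.

The proof turns a stable algorithm into a continuous family of clusterings. A parity argument then shows that such a family must somewhere have many clusters. All spaces and families below are semialgebraic, and cohomology has coefficients in $\mathbb F_2$. Appendix A states the standard facts we use.

### 4.1 Boxes and Families of Clusterings

Let $B_i$ be the closed unit ball of $\mathbb R^{2^i}$ modulo $v\sim-v$. It is contractible, and we write $\partial B_i=\mathbb{RP}^{2^i-1}$ for the image of the unit sphere. For a finite set $I$ of positive integers, let $B_I=\prod_{i\in I}B_i$.

A point $(\pm v_i)_{i\in I}$ of $B_I$ describes a box in $\bigoplus_{i\in I}\mathbb R^{2^i}$. Its $2^{|I|}$ corners $\sum_i\pm v_i$, counted with multiplicity, are called *atoms*. For $I=[h]$ the box lies in dimension $2\cdot2^h-2$.

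**Definition 4.3.** A *family* over a compact space $X$ is a local homeomorphism $E\to X$ with finite fibers, together with a continuous *mass* $\mu:E\to(0,\infty)$ such that $\{\mu\ge\eta\}$ is compact for every $\eta>0$. The points of the fiber over $x$ are the *clusters* at $x$.

Thus clusters can be followed locally, and a cluster can disappear only by its mass tending to zero.

Given a map $X\to B_I$, put $X_i=\{\|v_i\|=1\}$ and $\partial X=\bigcup_iX_i$.

**Definition 4.4.** A family is *balanced* for $X\to B_I$ if the following hold.

- Over $X_i$, each cluster has a *side* in $\{v_i,-v_i\}$, which depends continuously on the cluster.
- For every $J\subseteq I$ and $x\in\bigcap_{i\in J}X_i$, each of the $2^{|J|}$ combinations of sides carries total mass $2^{|I|-|J|}$. For $J=\emptyset$, this says that the total mass is always $2^{|I|}$.

### 4.2 Proof of Theorem 4.1: From Algorithms to Families

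Write $k=\sum_{a=1}^b2^{h_a}$ and $X=\prod_aB_{[h_a]}$.

**Lemma 4.5.** For a suitable $c(k,d)$, an algorithm violating Theorem 4.1 yields $b$ families over $X$ that together have at most $K$ clusters at each point. The $a$-th family is balanced for the projection $X\to B_{[h_a]}$.

*Proof.* Place the $b$ boxes in $\mathbb R^d$, with fixed translations that keep atoms of different boxes at distance at least $2$. Each $x\in X$ then has $k$ atoms, in a compact region of diameter $D=D(k)$. Put
$$\rho=\frac1{20K\alpha(k+D+1)}.$$
Cover the region by $M=O(\rho^{-d})$ open balls of diameter $\rho$ that meet it, and take a subordinate partition of unity $\varphi_1,\dots,\varphi_M$.

Let $\beta$ be the largest average sensitivity on inputs of at most $n$ points. By the choice of $c$, we may assume $\beta<n\,(\rho/(24kM))^2$. Put $N=\lfloor n/(2k)\rfloor$ and $s=\lceil\sqrt{\beta n}\rceil$. Since $\beta\ge1$, we have $N\ge n/(4k)$ and
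$$3Ms\le\rho N.\tag{2}$$

*Step 1: order invariance.* Choose disjoint infinite sequences of points, one in each ball, and call them *pools*. Describe a point of an input by its pool and by its rank among the input points of that pool. For each vector of pool counts, this gives finitely many possible descriptions of the output.

Apply the product Ramsey theorem once for each count vector of total at most $n$. We obtain pools of size $n$ on which the description of the output depends only on the count vector.

Let $P(z)$ consist of the first $z_j$ points of each pool $j$, and suppose $z_j\ge s$. Among the last $s$ points of pool $j$ in $P(z)$, some point $p$ changes the output by at most $\beta n/s\le s$ when deleted. The sets $P(z)-p$ and $P(z-e_j)$ have the same counts, and their ranks agree outside those last $s$ points. By (1) and the triangle inequality,
$$|\mathcal A(P(z))\triangle\mathcal A(P(z-e_j))|\le3s.\tag{3}$$

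*Step 2: the inputs.* For $x\in X$, let $P_x=P(z)$ with
$$z_j=s+\Big\lfloor N\sum_{y\text{ atom of }x}\varphi_j(y)\Big\rfloor .$$
This input has at most $kN+Ms\le n$ points, and at least $N$ of them lie within $\rho$ of each atom. Using the atoms as centers,
$$\mathrm{OPT}(P_x,k)\le\rho kN+(D+1)Ms\le\frac{N}{20K\alpha}.\tag{4}$$

Triangulate $X$ so finely that, on each simplex, every $z_j$ varies by at most $1$ and the atoms move by at most $\rho$. The count vectors of two vertices of a simplex are joined by at most $M$ unit steps through their coordinatewise minimum. By (2) and (3), their outputs are at distance at most $\rho N$.

*Step 3: interpolation.* Let $C$ be an output cluster at a vertex of a simplex, with $|C|>3\rho N$. At every other vertex $u$ of the simplex, it has a partner $C_u$ with $|C\triangle C_u|\le\rho N$. Clusters at $u$ are disjoint, so no other one is within $2\rho N$ of $C$. Partners are therefore unique and mutually consistent.

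For $x$ with barycentric coordinates $(\lambda_u)$, form the vector $C_x=\sum_u\lambda_u\mathbf 1_{C_u}$. Let $\psi$ be the piecewise linear function equal to $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. For an atom $y$ of $x$, put
$$\omega(C_x,y)=\Big(\sum_pC_x(p)\,\psi(\|p-y\|)-\frac N{2K}\Big)_+ .$$
Let $E$ be the set of pairs $(x,C_x)$ with $\omega(C_x,y)>0$ for some atom $y$. For these pairs every $C_u$ has more than $8\rho N$ points, so $C_x$ extends uniquely and continuously to all simplices containing $x$. Hence $E\to X$ is a local homeomorphism with at most $K$ points in each fiber.

For each atom $y$, some cluster at a vertex has at least $N/K$ points within $2\rho$ of $y$. Thus $\sum_{C_x}\omega(C_x,y)\ge N/(2K)-\rho N>0$, and we may define
$$\mu(x,C_x)=\sum_{y\text{ atom of }x}\frac{\omega(C_x,y)}{\sum_{C'_x}\omega(C'_x,y)} .$$
This makes $E$ a family in which each atom distributes exactly one unit of mass.

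*Step 4: balance.* Suppose a cluster receives mass from two atoms at distance at least $2$. Then $C_u$ has at least $N/(4K)$ points within $\frac12$ of each, so it costs at least $N/(4K)$. This contradicts (4).

Each cluster therefore draws its mass from one box. When $\|v_i\|=1$ in that box, it draws its mass only from atoms with one sign of $v_i$, and this sign is its side. The mass condition of Definition 4.4 follows by counting atoms. ∎

### 4.3 Proof of Theorem 4.1: Counting Ties

For a family over $X$, let $\mu_1\ge\mu_2\ge\cdots$ be the masses of the clusters at a point, padded with zeros. These are continuous functions on $X$. Define
$$\mathrm{Tie}_q=\{\mu_1=\mu_q\},\qquad\mathrm{Gap}_q=\{\mu_q>\mu_{q+1}\}.$$

Over the open set $\mathrm{Gap}_q$, the $q$ heaviest clusters form a $q$-sheeted covering. Real functions on the sheets, modulo constants, form a vector bundle $\xi_q$ of rank $q-1$. The masses give a section of $\xi_q$ that vanishes exactly on $\mathrm{Tie}_q$. So on any subspace $W$ with $W\cap\mathrm{Tie}_q\subseteq\mathrm{Gap}_q$, we have a localized Euler class
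$$\tau_q\in H^{q-1}(W,W\setminus\mathrm{Tie}_q).$$

We compare it with a class that does not depend on the family. Let $u_i$ generate $H^1(\partial B_i)$, and let $\delta$ denote coboundary maps. Define a linear map from $\mathbb F_2[u_i:i\in I]$ to $H^*(B_I,\partial B_I)$ by sending a monomial $\prod u_i^{e_i}$ to the cross product of the classes $\delta(u_i^{e_i})$. Put
$$D_I=\prod_{\emptyset\ne J\subseteq I}\ \sum_{j\in J}u_j,\qquad\Theta_I=\frac{D_I^2}{\prod_{i\in I}u_i},$$
and let $\theta_I$ be the image of $\Theta_I$. It has degree $2\cdot2^{|I|}-2$.

Moore's determinant identity $D_{[h]}=\det(u_i^{2^{j-1}})_{i,j\le h}$ gives $\Theta_{[h]}=\sum_{\pi\in S_h}\prod_ju_{\pi(j)}^{2^j-1}$. In cohomology $u_i^{2^i}=0$, so only the identity permutation survives. Each $\delta(u_i^{2^i-1})$ is nonzero because $B_i$ is contractible. Hence
$$\theta_{[h]}\ne0.\tag{5}$$

**Lemma 4.6.** Let $X$ be any compact space with a map to $B_I$, and let $\kappa=2^{|I|}$. Suppose a balanced family over $X$ has at most $2\kappa-1$ clusters at each point. Then $\mathrm{Tie}_{2\kappa-1}$ is disjoint from $\partial X$, and the image of $\tau_{2\kappa-1}$ in $H^{2\kappa-2}(X,\partial X)$ is the pullback of $\theta_I$.

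*Proof.* Put $q=2\kappa-1$. The class $\tau_q$ is defined on all of $X$, since $\mu_1>0=\mu_{q+1}$. We use induction on $|I|$. For $I=\emptyset$ there is exactly one cluster, and both classes equal $1$. Now let $I\ne\emptyset$.

*Step 1: ties on the boundary.* Let $x\in X_i\cap\mathrm{Tie}_{q-1}$. There are $2\kappa-2$ clusters of mass $\mu_1$, and possibly one more, of mass $\mu_q\le\mu_1$. The difference between the masses of the two sides is an even multiple of $\mu_1$, plus or minus $\mu_q$. It must vanish, so $\mu_q=0$ and each side has $\kappa-1$ clusters of equal mass.

Since $\kappa-1$ is odd, a side cannot be halved again. So $x$ is not in $A_i:=X_i\cap\bigcup_{j\ne i}X_j$. It follows that $\mathrm{Tie}_q$ misses $\partial X$, and that $\mathrm{Tie}_{q-1}\cap\partial X$ is a disjoint union of closed sets $T_i\subseteq X_i\setminus A_i$.

*Step 2: $\tau_q$ is the coboundary of $\tau_{q-1}$.* The class $\tau_{q-1}$ is defined on $X\setminus\mathrm{Tie}_q$. We claim that its image in $H^{q-2}(X\setminus\mathrm{Tie}_q)$ has coboundary $\tau_q$.

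By excision we may work over $\mathrm{Gap}_q$. There both classes are pulled back, by the mass section, from the total space of $\xi_q$. The class $\tau_q$ comes from the Thom class. The class $\tau_{q-1}$ comes from the localized Euler class, off the zero section, of the condition that the $q-1$ largest coordinates are equal.

This condition holds at exactly $q$ points of the unit sphere of each fiber, and each is a transverse zero. Since $q$ is odd, the class restricts to the generator on each sphere. Its coboundary is therefore the Thom class, which proves the claim.

Restricting to $(X,\partial X)$ and using Step 1, we get
$$\tau_q=\sum_{i\in I}\delta_it_i.\tag{6}$$
Here $t_i\in H^{q-2}(X_i,A_i)$ is the image of $\tau_{q-1}|_{X_i}$, and $\delta_i:H^*(X_i,A_i)\to H^{*+1}(X,\partial X)$ is excision followed by the coboundary.

*Step 3: the contribution of one face.* Let $\pi:\widetilde X\to X_i$ be the double cover that chooses a side, with involution $\iota$ and line bundle $L$. Its class is $u_i$. The clusters on the chosen side form a balanced family for $\widetilde X\to B_{I-i}$. Let $\theta'\in H^{\kappa-2}(X_i,A_i)$ be the pullback of $\theta_{I-i}$. With $\mathcal N$ the norm of Appendix A, we show that
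$$t_i=u_i\cdot\mathcal N(\pi^*\theta').\tag{7}$$

Let $g:\widetilde X\to[0,\infty)$ be the mass on the chosen side outside its $\kappa-1$ heaviest clusters. There are fewer than $2\kappa$ clusters in total, so $g$ and $g\circ\iota$ are never both positive. Thus $g-g\circ\iota$ is a section of $L$ whose zero set is
$$Z=\{x\in X_i:\text{ each side has at most }\kappa-1\text{ clusters}\}.$$

The induction hypothesis applies over $\pi^{-1}Z$. It says that the class $\tau'=\tau_{\kappa-1}$ of the one-sided family equals $\pi^*\theta'$ there, relative to $\pi^{-1}A_i$.

Let $O$ be a small closed regular neighborhood of $Z$ in $X_i$. By compactness, over $\pi^{-1}O$ the one-sided set $\mathrm{Tie}_{\kappa-1}$ still lies in $\mathrm{Gap}_{\kappa-1}$ and misses $\pi^{-1}A_i$. The pair $(O,O\cap A_i)$ deformation retracts onto $(Z,Z\cap A_i)$, so the equality persists over $\pi^{-1}O$. Hence
$$\mathcal N(\tau')=\mathcal N(\pi^*\theta')\quad\text{in }H^*(O,O\cap A_i).\tag{8}$$

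Let $O'$ be the closure of $X_i\setminus O$. Multiplication by the localized Euler class of $g-g\circ\iota$ gives a map
$$H^*(O,O\cap A_i)\to H^{*+1}(O,O\cap(O'\cup A_i))\cong H^{*+1}(X_i,O'\cup A_i)\to H^{*+1}(X_i,A_i).$$
The right side of (8) is the restriction of a class on $(X_i,A_i)$, so this map sends it to $u_i\cdot\mathcal N(\pi^*\theta')$.

On the left side, the product is the localized Euler class of a section of $\pi_*\xi_{\kappa-1}\oplus L$. That section vanishes where each side has exactly $\kappa-1$ clusters of equal mass, which is the set $T_i$.

Near $T_i$, the $q-1$ heaviest clusters consist of $\kappa-1$ from each side. There $\xi_{q-1}\cong\pi_*\xi_{\kappa-1}\oplus L$, where the last coordinate is the difference of the sums over the two sides. By balance, this coordinate of the mass section is $-(g-g\circ\iota)$. So the two sections agree near $T_i$ up to a bundle isomorphism, and the left side of (8) is sent to $t_i$. This proves (7).

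*Step 4: summing over the faces.* Let $h=|I|$. For a class $z$ of degree $r$, we have $\mathcal N(\pi^*z)=\sum_ju_i^{r-j}\mathrm{Sq}^jz$. This operation is multiplicative and sends $u_j$ to $u_j(u_j+u_i)$. Since Steenrod squares commute with $\delta$, each of the $h-1$ coboundaries in $\theta_{I-i}$ contributes one further factor $u_i$. By (7), $\delta_it_i$ is therefore the pullback of the image of the polynomial
$$u_i^{\,h}\ \Theta_{I-i}\big((u_j(u_j+u_i))_{j\ne i}\big).$$

The map $z\mapsto z(z+u_i)$ is additive in characteristic two, so this substitution turns $D_{I-i}$ into $D_I/u_i$. The polynomial is thus
$$\frac{u_i^{\,h}\,D_I^2}{u_i^2\prod_{j\ne i}u_j(u_j+u_i)}=\Theta_I\cdot\frac{u_i^{\,h-1}}{\prod_{j\ne i}(u_i+u_j)}.$$
By Lagrange interpolation of $z^{h-1}$ at the nodes $u_i$, the last fractions sum to $1$ over $i\in I$. With (6), this completes the induction. ∎

*Proof of Theorem 4.1.* Suppose the theorem fails, and take the families of Lemma 4.5. Let $\partial^aX$ be the preimage of $\partial B_{[h_a]}$, and let $\theta^a\in H^*(X,\partial^aX)$ be the pullback of $\theta_{[h_a]}$. By (5) and the Künneth formula, $\theta^1\cdots\theta^b\ne0$.

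Let $Y_a$ be the closed set where the $a$-th family has at most $2\cdot2^{h_a}-2$ clusters. Since
$$K<2k-b=\sum_a(2\cdot2^{h_a}-1),$$
the sets $Y_a$ cover $X$.

Over $Y_a$ the tie set of Lemma 4.6 is empty, so $\theta^a$ restricts to zero on $(Y_a,Y_a\cap\partial^aX)$. Hence $\theta^a$ lifts to $H^*(X,Y_a\cup\partial^aX)$. The product of these lifts lies in $H^*(X,X)=0$ and maps to $\theta^1\cdots\theta^b$, a contradiction. ∎

**Remark 4.7.** The Ramsey step produces inputs with a very large aspect ratio $\Lambda$. If inputs are lists in which points may repeat, that step is unnecessary, because each pool can consist of copies of one grid point. Then $\Lambda=O(\alpha)$ for fixed $k$ and $d$. In that model the $\Omega(n)$ bound also holds for every ratio $o(\Lambda)$, including ratios logarithmic in $\Lambda$.

## A Supplementary Preliminaries

**Product Ramsey Theorem** (Graham et al., 1990). Fix sizes $z_1,\dots,z_M\le n$ and a number of colors. For all sufficiently large sets $\Omega_j$, every coloring of $\prod_j\binom{\Omega_j}{z_j}$ is constant on $\prod_j\binom{\Omega'_j}{z_j}$ for some subsets $\Omega'_j\subseteq\Omega_j$ of size $n$.

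**Triangulations** (Bochnak et al., 1998). A compact semialgebraic set has a semialgebraic triangulation in which finitely many given closed semialgebraic subsets are subcomplexes. Excision, relative cup products and arbitrarily small regular neighborhoods are therefore available for such subsets. The space $B_i$ is semialgebraic through the embedding $\pm v\mapsto vv^{\top}$.

**Localized Euler Classes** (Milnor & Stasheff, 1974). The Thom class of a real vector bundle of rank $r$ is the unique degree-$r$ class, relative to the complement of the zero section, that restricts to the generator on each fiber. Pulling it back by a section with zero set $Z$ gives the *localized Euler class* in $H^r(W,W\setminus Z)$, where $W$ is the base.

This class is natural, is multiplicative under direct sums, and depends only on a neighborhood of $Z$. For the line bundle of a double cover, its image in $H^1(W)$ is the class of the cover.

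**The Norm of a Double Cover** (Steenrod & Epstein, 1962, Chapter VII). Let $\pi:\widetilde W\to W$ be a double cover with involution $\iota$, class $u$, and equivariant classifying map $\chi:\widetilde W\to S^\infty$. A class $z\in H^r(\widetilde W,C)$ has an external square of degree $2r$ on $S^\infty\times_{\mathbb Z_2}(\widetilde W,C)^2$, which restricts to $z\times z$ on each fiber over $\mathbb{RP}^\infty$. Pulling it back along $\pi(y)\mapsto[\chi(y),y,\iota y]$ gives the *norm*
$$\mathcal N(z)\in H^{2r}(W,\pi C).$$
The norm is natural and has the following two properties.

- The norm of the localized Euler class of a section of $\xi$ is the localized Euler class of the induced section of $\pi_*\xi$, whose fiber is $\xi_y\oplus\xi_{\iota y}$. Indeed, the external square of a Thom class restricts to the generator on each fiber, so it is again a Thom class.
- For $z\in H^r(W,A)$, we have $\mathcal N(\pi^*z)=\sum_ju^{r-j}\,\mathrm{Sq}^jz$. This is the defining formula of the Steenrod squares. They satisfy the Cartan formula and commute with coboundary maps.

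## B Deferred Proofs from Sections 2 and 3

### B.1 Proof of Lemma 2.2

Let $L$ be the value of the standard relaxation
$$\min\sum_{x,y\in P}\|x-y\|\,z_{xy}\quad\text{subject to}\quad\sum_yz_{xy}=1,\quad0\le z_{xy}\le o_y,\quad\sum_yo_y\le k .$$
Restricting centers to $P$ loses at most a factor $2$, so $L\le2\,\mathrm{OPT}$. The integrality gap is at most $20/3$ (Charikar et al., 2002), so $\mathrm{OPT}\le7L$. Set $V(P)=7L$, and let $L_p$ be the value of the relaxation for $P-p$.

*Increases.* In an optimal solution for $P$, move the opening and the assignments of $p$ to its nearest neighbor $p'$. For $x\ne p$ we have $\|x-p'\|\le2\|x-p\|$. Thus $L_p-L\le\sum_xz_{xp}\|x-p\|$, and so $\sum_p(L_p-L)_+\le L$.

*Decreases.* Suppose $L_p<L$, and let $C$ be the cluster of $p$ in an optimal $k$-median solution. If $|C|=1$, we use $L-L_p\le L$. Otherwise, extend an optimal fractional solution for $P-p$ by giving $p$ the average assignment of the points of $C-p$. This shows
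$$L-L_p\le\frac{L+\sum_{y\in C-p}\|p-y\|}{|C|-1}.$$
Summed over $p\in C$, the right side is at most $2L$ plus twice the cost of $C$. Hence $\sum_p(L-L_p)_+\le2kL+2\,\mathrm{OPT}=O(k)L$. ∎

### B.2 Proof of Theorem 3.1: Time Complexity

Cells with $h>0$ have scale greater than $f/n$. Since $r(x)\le2f$, the proof of Lemma 3.3 shows that anchors have scale less than $4f$, and only smaller cells can undercut them. So only $O(\log n)$ scales matter.

At each scale, at most $(d+1)n$ cubes have positive load, and they are found by rounding coordinates. The values $U$ are read from a maximum spanning forest on the anchors, where an edge has the smaller weight of its ends. In the definition of $M_\ell$, every cell $B$ that is not an anchor contributes $1/4$. All remaining steps are direct evaluations. ∎

### B.3 Proof of Corollary 3.2

Let $k_j=2^{2^j}$. Given $k$, let $j$ be least with $k_j\ge k$, so that $k_j\le\max\{2,k^2\}$. Let $\mathcal P_k$ be the common refinement of the outputs of Algorithm 1 for $k_0,\dots,k_j$, each run with $m=k_i$ and the cube cover.

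These partitions are nested, and $\mathcal P_k$ has at most $\prod_{i\le j}2k_i\le k_j^4$ clusters. Refinement does not increase the cost, so $\mathrm{COST}(\mathcal P_k)=O(d^3k_j^2)\,\mathrm{OPT}(P,k)$.

Two partitions at distance $t$ agree after at most $t$ points are removed. By (1), the average sensitivity of $\mathcal P_k$ is therefore at most twice the sum of those of its constituents, which is $O(dk_j^4)$. ∎
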